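# Rooted k-connections via Hall's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank proved that the minimal rooted $(k,g)$-connected spanning subgraphs of a digraph on $n$ nodes are the common independent sets of size $k(n-1)$ of two matroids. This covers both rooted $k$-edge-connectivity and rooted $k$-node-connectivity. We give a short proof, for the same two matroids, from Hall's theorem. One bipartite graph describes the paths, defines the non-trivial matroid and serves as its independence oracle. Bi-sets, node-splitting, Menger's theorem and orientations are not needed. The argument also reduces the version with a terminal set $T$ to matroid intersection, provided that costs are non-negative and vanish on the edges whose head is outside $T$.

## 1 Introduction

Consider a digraph $D=(V,A)$ with a root $r$ of in-degree zero, and put $U:=V-r$. Parallel edges are allowed. Loops lie on no path and are excluded. For $F\subseteq A$, we write $\varrho_F(v)$ and $\delta_F(v)$ for the number of edges of $F$ entering and leaving $v$. The set of heads of the edges in $F$ is $H(F)$, and the set of all their end-nodes is $V(F)$.

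Fix an integer $k\ge 1$ and a function $g:U\to\{1,\dots,k\}$. We say that $F$ **serves** a node $t\in U$ if $F$ includes $k$ edge-disjoint $rt$-paths such that each $v\in U-t$ lies on at most $g(v)$ of them. A set serving every node of $U$ is **rooted $(k,g)$-connected**, and an inclusionwise minimal such set is a **$(k,g)$-foliage**. The choices $g\equiv k$ and $g\equiv 1$ give edge-disjoint and openly disjoint paths, respectively.

Given non-negative costs, one seeks a cheapest rooted $(k,g)$-connected set, which can be chosen to be a foliage. For $g\equiv k$ this is a classical application of Edmonds' weighted matroid intersection algorithm [2]. The case $g\equiv1$ was first solved by Frank and Tardos [4], using submodular flows. Frank [3] later found that matroid intersection suffices for every $g$. To state his result, let $M_2$ be the partition matroid on $A$ whose independent sets have all in-degrees at most $k$.

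**Theorem 1.1** (Frank [3]).

*(i) The sets $I\subseteq A$ satisfying*

$$|J|\le k|H(J)|+\sum[g(v):v\in V(J)-H(J)]-k \tag{1}$$

*for every non-empty $J\subseteq I$ with no edge leaving $r$ are the independent sets of a matroid $M_1$.*

*(ii) The $(k,g)$-foliages are precisely the common independent sets of $M_1$ and $M_2$ with $k|U|$ elements.*

*(iii) Independence in $M_1$ can be tested in time polynomial in $|V|$, $|A|$ and $k$.*

Part (ii) is Theorem 3.4 of [3] (we follow the numbering of the technical report). In (iii) one may assume $k|U|\le |A|$, since otherwise there is no foliage.

The proof in [3] passes through cuts. A version of Menger's theorem for bi-sets, that is, nested pairs of node sets, is derived by node-splitting. Condition (1) is translated into an inequality on bi-sets, and a degree count matches this with the cut condition. The oracle then takes a second auxiliary graph, Hakimi's orientation theorem and another translation of (1).

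Our aim is to go directly from (1) to the paths. Give each node as many seats as its in-degree, so that the seats are exactly filled when every edge sits at its head. Moving the edges of an $rt$-path to their tails vacates a seat at $t$. It turns out that $t$ is served exactly when $k$ of its seats can be vacated, and that (1) is Hall's condition with $k$ seats to spare. Thus neither translation is needed, and the oracle requires no further construction. Apart from the circuit axioms for matroids, Hall's theorem is the only result used in the proof. Section 4 applies the same argument to the problem with a terminal set, for which [3] uses submodular flows.

The ingredients have precedents. The closest is Frank's oracle [3, Lemma 3.8], whose orientations are akin to our seatings but are used only to test independence. Lemma 2.1 is a capacitated variant of the correspondence between linkings and matchings due to Ingleton and Piff [7]. Proposition 3.1 is a form of Edmonds' matroid construction [1], with the standard circuit argument. Matroids defined by Hall's condition with a surplus, and their independence tests, appear in the work of Imai [6], Whiteley [10], and Streinu and Theran [9]. The fact that foliages have in-degree $k$ at each node of $U$ is Proposition 2.4 of [3], and for openly disjoint paths it goes back to Lovász [8]. In reproving it we delete the same edge as Frank does.

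## 2 Preliminaries on paths and seatings

For a function $m:U\to\mathbf Z_+$, provide each $v\in U$ with **seats** numbered $1,\dots,m(v)$. Those with number at most $g(v)$ are **front** seats. The root always has $|A|+k$ seats, all of them front seats. There is one rule:

*An edge may take any seat of its head or any front seat of its tail.*

A **seating** of $F\subseteq A$ assigns distinct seats to the edges of $F$ according to this rule. Let $\Gamma_m(J)$ be the set of seats that at least one edge of $J$ may take. Hall's theorem [5] states that $F$ has a seating avoiding a given set $S$ of seats if and only if $|\Gamma_m(J)-S|\ge |J|$ for every $J\subseteq F$.

**Lemma 2.1.** *Let $F\subseteq A$, $t\in U$ and $m=\varrho_F$. Then $F$ serves $t$ if and only if some seating of $F$ leaves at least $k$ seats of $t$ vacant.*

**Proof.** Send the edges of a subset $P\subseteq F$ to their tails and the other edges of $F$ to their heads. The root has room for whatever it receives. A node $v\in U$ receives $m(v)-\varrho_P(v)+\delta_P(v)$ edges, of which $\delta_P(v)$ need front seats. So the required seating exists if and only if some $P\subseteq F$ satisfies

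$$\delta_P(v)\le\min\{\varrho_P(v),g(v)\}\ \text{ for all } v\in U,\qquad \delta_P(t)+k\le\varrho_P(t). \tag{2}$$

If $F$ serves $t$, the union of the $k$ paths satisfies (2).

Conversely, suppose that $P$ satisfies (2). Walk backwards from $t$ along $P$, $k$ times in succession, never reusing an edge. Since $\varrho_P\ge\delta_P$ on $U$, with an excess of at least $k$ at $t$, each walk can be continued until it arrives at $r$. Removing cycles gives $k$ edge-disjoint $rt$-paths, and a node $v\in U-t$ lies on at most $\delta_P(v)\le g(v)$ of them. •

The **surplus** of $J\subseteq A$ is $\sigma_m(J):=|\Gamma_m(J)|-|J|$. Call $F$ **$m$-sparse** if $\sigma_m(J)\ge k$ for every non-empty $J\subseteq F$.

**Lemma 2.2.** *Let $m$ be arbitrary.*

*(a) If a seating of $F$ leaves $k$ seats of $t$ vacant, then $\sigma_m(J)\ge k$ for every $J\subseteq F$ with $t\in H(J)$.*

*(b) If $F$ is $m$-sparse, then any $k$ seats are left vacant by some seating of $F$.*

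**Proof.** In (a), $\Gamma_m(J)$ contains the $|J|$ seats taken by $J$ and the $k$ vacant seats of $t$. Part (b) is Hall's theorem with $|S|=k$. •

Every non-empty edge set has a head in $U$, and a served node has in-degree at least $k$. The two lemmas therefore give the following.

**Corollary 2.3.** *A set $F\subseteq A$ is rooted $(k,g)$-connected if and only if $\varrho_F\ge k$ on $U$ and $F$ is $\varrho_F$-sparse.* •

## 3 Rooted k-connections via seatings

We now prove the three parts of Theorem 1.1.

### 3.1 The matroid of sparse sets

Take $m\equiv k$. If no edge of $J$ leaves $r$, then $\Gamma_k(J)$ consists of the $k$ seats of each node in $H(J)$ and the $g(v)$ front seats of each $v\in V(J)-H(J)$. Thus (1) reads $\sigma_k(J)\ge k$. If an edge of $J$ leaves $r$, then $\sigma_k(J)\ge k$ holds automatically. So the sets in (i) are exactly the $k$-sparse sets.

The size of a neighbourhood in a bipartite graph is monotone and submodular. Hence, for any $m$, the function $\sigma=\sigma_m$ satisfies

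$$\sigma(J\cup J')+\sigma(J\cap J')\le\sigma(J)+\sigma(J'),\qquad \sigma(J-e)\le\sigma(J)+1. \tag{3}$$

Part (i) follows from the next proposition.

**Proposition 3.1.** *Let $\sigma$ be an integer-valued set-function on a finite ground-set satisfying (3). The sets all of whose non-empty subsets $J$ have $\sigma(J)\ge k$ are the independent sets of a matroid.*

**Proof.** We check circuit elimination for the minimal non-empty sets with $\sigma\le k-1$. Let $C\ne C'$ be two of them and let $e\in C\cap C'$. By minimality $\sigma(C\cap C')\ge k$, so (3) yields

$$\sigma((C\cup C')-e)\le 2(k-1)-k+1=k-1.$$

The non-empty set $(C\cup C')-e$ therefore includes another such minimal set. •

### 3.2 Foliages as common independent sets

The common independent sets of size $k|U|$ are the $k$-sparse sets $F$ with $\varrho_F\equiv k$ on $U$. For a set with these in-degrees, Corollary 2.3 says that being $k$-sparse is the same as being rooted $(k,g)$-connected. Such a set is also minimal, since each node of $U$ needs $k$ entering edges. To obtain (ii), it remains to exclude larger in-degrees.

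**Proposition 3.2.** *If $F$ is rooted $(k,g)$-connected and $\varrho_F(z)>k$, then $F-e$ is rooted $(k,g)$-connected for some $e\in F$ entering $z$.*

**Proof.** The $k$ paths serving $z$ miss some edge $e\in F$ entering $z$, so $F':=F-e$ still serves $z$. Put $m:=\varrho_F$ and $m':=\varrho_{F'}$. By Corollary 2.3, it suffices to show that $\sigma_{m'}(J)\ge k$ for every non-empty $J\subseteq F'$.

If $z\in H(J)$, this follows from Lemmas 2.1 and 2.2(a) applied to $F'$. Suppose that $z\notin H(J)$. Passing from $m$ to $m'$ removes only the last seat of $z$. As $m(z)>k\ge g(z)$, this is not a front seat, so no edge of $J$ may take it. Hence $\sigma_{m'}(J)=\sigma_m(J)\ge k$. •

### 3.3 The independence oracle

Again take $m\equiv k$. By Lemma 2.2, a set $I$ is $k$-sparse if and only if, for each $t\in U$, it has a seating that uses no seat of $t$. These are $|U|$ bipartite matching problems, each on at most $2|A|+k|V|$ nodes. This gives (iii) and completes the proof of Theorem 1.1. • •

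## 4 Extension to terminal sets

Let $T\subseteq U$, let $A_T$ be the set of edges with head in $T$, and put $A_0:=A-A_T$. Call $B\subseteq A_T$ **feasible** if $B\cup A_0$ serves every node of $T$. Suppose that the costs are non-negative and vanish on $A_0$. To find a cheapest edge set serving all of $T$, it is then enough to find a cheapest minimal feasible set.

Let $m^*$ equal $k$ on $T$ and $\varrho_A$ on $U-T$. For $J\subseteq A_T$ define

$$\tau(J):=\min\{\sigma_{m^*}(J\cup K):K\subseteq A_0\}.$$

This way of eliminating the non-terminals is analogous to [3, Proposition 4.4].

**Theorem 4.1.** *The subsets of $A_T$ all of whose non-empty subsets $J$ have $\tau(J)\ge k$ are the independent sets of a matroid $M_T$. Independence can be tested by $|T|$ bipartite matching computations. The minimal feasible sets are precisely the independent sets $B$ with $\varrho_B\equiv k$ on $T$.*

**Proof.** If $K$ and $K'$ attain the minima for $J$ and $J'$, use $K\cup K'$ for $J\cup J'$, $K\cap K'$ for $J\cap J'$, and $K$ for $J-e$. This shows that $\tau$ inherits (3), so $M_T$ is a matroid by Proposition 3.1.

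Let $B\subseteq A_T$, and let $m$ be at least $k$ on $T$ and equal to $\varrho_A$ on $U-T$. We claim that $B\cup A_0$ has, for each $t\in T$, a seating with $k$ vacant seats at $t$ if and only if

$$\sigma_m(J)\ge k\ \text{ for every } J\subseteq B\cup A_0 \text{ that meets } B. \tag{4}$$

Necessity is Lemma 2.2(a). For sufficiency, remove $k$ seats of $t$. Hall's condition holds for the sets meeting $B$ by (4). It holds for the subsets of $A_0$ because these edges can all sit at their heads, which lie outside $T$.

For $m=m^*$, condition (4) means that $B$ is independent in $M_T$, so the claim gives the oracle. By the claim and Lemma 2.1, $B$ is feasible if and only if $\varrho_B\ge k$ on $T$ and (4) holds for $m=\varrho_{B\cup A_0}$. When $\varrho_B\equiv k$ on $T$, these two choices of $m$ coincide. Such a set is thus independent exactly when it is feasible, and then it is minimal.

Finally, let $B$ be feasible with $\varrho_B(z)>k$ for some $z\in T$. Delete an edge entering $z$ that is missed by the $k$ paths serving $z$, together with the last seat of $z$. As in Proposition 3.2, condition (4) persists: the sets $J$ with $z\in H(J)$ satisfy it because $z$ is still served, and the other sets keep their surplus. So $B$ is not minimal. •

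The minimal feasible sets are therefore the common independent sets of size $k|T|$ of $M_T$ and the restriction of $M_2$ to $A_T$. A cheapest one, if any exists, is found in polynomial time by weighted matroid intersection [2].

## 5 Conclusion

When every non-root node has as many seats as entering edges, and at least $k$ of them, rooted $(k,g)$-connectivity is Hall's condition with surplus $k$. This gives Frank's matroid intersection theorem for all $k$ and $g$, together with its oracle. It also gives a matroid intersection algorithm for the terminal version with non-negative costs supported on the edges with head in $T$. The separate results of [3] on total dual integrality and on general supermodular bi-set functions are not reproved here.
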